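# HOW FAST CAN SHORT-HORIZON LINEAR PROGRAMS LOCATE THE VON NEUMANN EXPANSION FACTOR?

Claude

*Autonomous unpublished manuscript*

THIS NOTE DETERMINES the best rate of convergence that can be guaranteed when the expansion factor of a von Neumann model¹ is computed from a sequence of short-horizon linear programs (LP). Bose and Bose [2] use a two-period program, each solution of which at least halves the interval known to contain the factor. They observe that a more general procedure would also search over objective functions and boundary conditions, and they record a proposal to replace bisection by Newton–Raphson iteration. We ask how much such changes can gain. We consider deterministic procedures that learn about the input and output matrices only from the solutions of their programs, and we take the worst case over sufficiently large models and over ties among optimal solutions.

In this setting the question has an exact answer. A suitable two-period program divides the interval by three, and no choice of objective functions and boundary conditions guarantees more. If a program may contain $K$ transitions from one period to the next, the best divisor is $(K+1)(K+2)/2$. If the matrices are known to be positive, and the solver reports only the primal and dual solutions and the data of the priced commodities, the best divisor for two periods is four. For the particular programs of [2] it is two in both cases, whatever the rule for choosing the growth parameter and the normalization.

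We begin with the definitions. Let $A$ and $B$ be the nonnegative $m\times n$ input and output matrices, with every column of $A$ and every row of $B$ semi-positive. The expansion factor $\alpha^*$ is the largest $\alpha$ for which $(B-\alpha A)x\ge0$ has a semi-positive solution. We write $e$ for the vector of ones and $e_j$ for the $j$th unit vector.

A *$K$-program* is a maximizing LP whose variables are $K$ *pairs* of intensity vectors, $(z^l,y^l)$, and any number of auxiliary variables. Its constraints are

$$(1)\qquad Bz^l\ge Ay^l,\qquad z^l\ge0,\qquad y^l\ge0\qquad(l=1,\dots,K),$$

together with arbitrary linear boundary conditions. The objective function is also arbitrary, but $A$ and $B$ enter only through (1). Setting $y^l=z^{l+1}$ gives the model with $K+1$ periods. The program $P_\alpha$ of [2] is the 1-program of maximizing $gy$ subject to $y\ge\alpha z$ and $gz\le1$, where $\alpha\ge0$ and $g$ is a positive vector.

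An *answer* to a program is an optimal solution, if there is one. If the program is unbounded, it is a feasible solution together with a direction of unbounded increase. If the program is infeasible, it is empty. A *short report* contains:

- an answer;
- optimal dual variables, or multipliers proving infeasibility, where these exist;
- the rows of $A$ and $B$ for every commodity with a nonzero multiplier.

A *full report* adds $Av$ and $Bv$ for every intensity vector $v$ in the answer, and hence all the commodity slacks. When several reports are valid, any one may be given.

A *procedure* knows $m$, $n$, and bounds $0<L_0\le\alpha^*\le U_0$ with $L_0<U_0$. It solves $k$ programs, each an arbitrary function of the earlier reports. It *leaves an interval undecided* if there is one sequence of $k$ reports which, for every $\alpha$ in that interval, is valid for some model with $\alpha^*=\alpha$. All our lower bounds assume that

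$$(2)\qquad n\ge5Kk+2,\qquad m\ge(Kk+k+2)n.$$

The order of the first requirement cannot be improved, since $K$ columns of $A$ and $B$ can be read from one full report.

We first exhibit the best program. Given an interval $[L,U]$ containing $\alpha^*$, put

$$N=\frac{(K+1)(K+2)}2,\qquad \beta_s=L+\frac{s(U-L)}N,\qquad s(i)=\frac{i(i+1)}2 .$$

Thus $s(i+1)-s(i)=i+1$ and $s(K+1)=N$. The program is to maximize $(2K+1)\sum_l t_l-\sum_l\sigma_l$ subject to (1) and

$$(3)\qquad t_l=ez^l\le1,\qquad \sigma_l\ge0,\qquad y^l\ge\beta_{s(l)}z^l\qquad(1\le l\le K),$$

$$(4)\qquad y^l+(U-L)(\sigma_l+1-t_h)e\ge\beta_{s(h)+l}\,z^l\qquad(1\le l\le h\le K).$$

As in [2], a pair can be nonzero only if the growth required of it is attainable. Here the pairs that are nonzero also select a second, finer set of tests.

LEMMA 1: *Any optimal solution of this program shows which of $\beta_1,\dots,\beta_{N-1}$ are at most $\alpha^*$.*

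PROOF: The program is feasible and bounded. Let $i\le K$ be the largest index with $\beta_{s(i)}\le\alpha^*$. By (1) and (3), $t_l=0$ for $l>i$.

Suppose $t_l<1$ for some $l\le i$, and let $x$ be a maximal balanced path with $ex=1$. Add $(1-t_l)(x,\alpha^*x)$ to the $l$th pair, and add $2(1-t_l)$ to every $\sigma$. The constraints still hold, and the objective rises by $1-t_l$. Hence at an optimum $t_l=1$ exactly for $l\le i$, and this reveals $i$.

With these values of $t$ the pairs are independent. The constraints (4) with $h>i$ follow from (3), and the strongest of the others is the one with $h=i$. So for $l\le i$ we have $\sigma_l=0$ if and only if $\alpha^*\ge\beta_{s(i)+l}$. These are all the remaining comparisons. *Q.E.D.*

For the lower bound we write down the rows of the model gradually, as the programs are presented.² A row $(a,b)$ stands for the inequality $bz\ge ay$. A *position* consists of:

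- an interval $[L,U]$;
- a division of the activities into two nonempty sets, the *retired* set $Z$ and the *active* set $R$;
- a list of nonnegative *written* rows, which define a cone $C$ of nonnegative pairs;
- a subspace $V$ of $n$-vectors, which will be spanned by the reported intensity vectors;
- a *default* row $(a^0,b^0)$, with both vectors positive on $Z$ and zero on $R$.

Put $\mu(z,y)=b^0z-a^0y$. We require three conditions.

(a) $(e_j,Ue_j)\in C$ for $j\in R$. If $(x,\gamma x)\in C$ with $\gamma>L$, then $x$ vanishes on $Z$.

(b) For some $c>0$, $\mu(z,y)\ge c\sum_{j\in Z}z_j$ on $C$.

(c) The only vector of $V$ that vanishes on $Z$ is zero.

Narrowing the interval preserves these conditions. Initially the interval is $[L_0,U_0]$, $Z=\{1\}$, $V=\{0\}$, the only written row is $(e_1,L_0e_1)$, and the default row is $(e_1,(L_0+1)e_1)$.

Call a pair in $C$ *marked* if $\mu>0$. By (b), an unmarked pair has $z$, and therefore also $y$, equal to zero on $Z$. Call a pair *$\beta$-tame* if it is marked or satisfies $y\le\beta z$. A positive combination of pairs in $C$ is marked if one of them is, so the $\beta$-tame pairs form a convex cone. A solution or an answer is $\beta$-tame if all its pairs are.

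By (c), each $j\in R$ has a vector $d_j$ that is orthogonal to $V$ and agrees with $e_j$ on $R$. For large $M$, both vectors of the row $(a^0+d_j/M,\ b^0+\beta d_j/M)$ are positive on $Z\cup\{j\}$ and zero elsewhere. This row says that

$$(5)\qquad d_j(y-\beta z)\le M\mu(z,y).$$

We use two moves, each with $L\le\beta\le U$.

- To *cap at $\beta$*, write (5) for every $j\in R$ and replace $U$ by $\beta$.
- To *retire $j$ at $\beta$*, where $j$ is not the last active activity, write (5) for this $j$ alone, transfer $j$ to $Z$, and replace $L$ by $\beta$. The new default row is $(a^0+d_j/M',\ b^0+(\beta+1)d_j/M')$, with $M'$ large.

LEMMA 2: *Either move can be made so that it leads to a position whose cone retains any given finite set of $\beta$-tame pairs. After a cap, every pair in the cone is $\beta$-tame. After the retirement of $j$, a pair in the cone is marked if it was marked before or has $z_j>0$. Every new row, written or default, agrees on $V$ with the old default row.*

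PROOF: A marked pair satisfies (5) once $M$ is large. For an unmarked pair, (5) reads $y_j\le\beta z_j$. This proves the assertions about tame pairs, and the last assertion holds because $d_j$ is orthogonal to $V$.

The pairs $(e_i,Ue_i)$, with the new $U$ and $i$ still active, satisfy the new rows with equality. Suppose $j$ has been retired and $(x,\gamma x)$ lies in the new cone, with $\gamma>\beta$. Then $x$ vanishes on the old $Z$, and (5) gives $x_j=0$. Thus (a) persists, and so does (c).

By (b), there is a constant $M''$ with $d_jz\ge z_j-M''\mu$ on $C$. After a retirement, the new function $\mu'$ therefore satisfies

$$\mu'=\mu-\frac{d_j(y-\beta z)}{M'}+\frac{d_jz}{M'}\ \ge\ \frac\mu2+\frac{z_j}{M'}$$

on the new cone, provided $M'\ge2(M+M'')$. This gives (b) and the assertion about marked pairs. *Q.E.D.*

The next lemma is the main step. In it, a program is solved with the current cone $C$ in place of (1). The idea is that a slight admixture of a slowly growing activity changes the objective very little, but stops a solution from exhibiting fast balanced growth.

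LEMMA 3: *Let a $K$-program be presented in a position with interval $[L,U]$ and more than $K$ active activities. After at most $K$ retirements and $K+1$ caps, there is an $s$ such that the interval contains $[\beta_s,\beta_{s+1}]$ and the program has a $\beta_s$-tame answer.*

PROOF: The numbers $\beta_s$ refer throughout to the interval at the outset. If no feasible solution is $\beta_1$-tame, cap at $\beta_1$. The program becomes infeasible, and we take $s=0$.

Otherwise let $w$ be a $\beta_1$-tame feasible solution. An unmarked nonzero pair of $w$ has $z_j>0$ for some active $j$. Retiring $j$ at $\beta_1$, while retaining $w$, marks that pair. By repeating this we reach the following state for some $i\ge0$:

(6) $w$ is feasible, $i$ of its pairs are marked, the others are zero, and the lower end of the interval is at most $\beta_{s(i)}$.

Suppose some $\beta_{s(i+1)}$-tame feasible solution is nonzero in a pair where $w$ is zero. Replace $w$ by the average of the two, and mark its nonzero pairs by retirements at $\beta_{s(i+1)}$. Then (6) holds with a larger $i$. Each retirement marks a further pair, so this process stops after at most $K$ retirements in all.

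Let $I$ be the set of indices of the $i$ marked pairs of $w$. Cap at $\beta_{s(i+1)}$, retaining $w$. Every feasible solution is now $\beta_{s(i+1)}$-tame, and so is zero in all pairs outside $I$.

We proceed through stages $r=0,1,\dots,i$. At stage $r$ the upper end of the interval is $\beta_{s(i+1)-r}$, and $w$ is feasible. If $r\ge1$, we also have:

(7) the program is bounded, and every optimal solution has at least $r$ marked pairs.

Put $\beta=\beta_{s(i+1)-r-1}$, which is at least $\beta_{s(i)}$. If the program has a $\beta$-tame answer, the lemma is proved. This must happen if $r=i$, since then every pair in an answer is marked or zero. Suppose, then, that $r<i$ and no such answer exists.

Let $F$ be the value of the program, which can be $+\infty$ only if $r=0$. For each $r$-element subset $J$ of $I$, let $Q_J$ be the polyhedron of feasible solutions whose pairs outside $J$ satisfy $\mu=0$ and $y\le\beta z$. We claim that the supremum of the objective on $Q_J$ is less than $F$.

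If both were infinite, $J$ would be empty, and a point and a direction of $Q_J$ would form a $\beta$-tame answer. If they were finite and equal, $Q_J$ would contain an optimal solution. All its pairs in $J$ would be marked, by (7), so it would again be $\beta$-tame. The claim follows.

Let $G<F$ be the largest of these suprema. Take a feasible solution with value above $G$ and move it slightly towards $w$. The result, $w'$, has value above $G$, and all its pairs in $I$ are marked. Cap at $\beta$, retaining $w$ and $w'$.

The new program is bounded, since otherwise it would supply a $\beta$-tame answer to the old one. Its value exceeds $G$. Any of its feasible solutions with at most $r$ marked pairs lies in some $Q_J$, and so is not optimal. Hence (7) holds at stage $r+1$. *Q.E.D.*

We can now state the principal result.

THEOREM 1: *Let $N=(K+1)(K+2)/2$. In every model, $k$ suitably chosen $K$-programs confine $\alpha^*$ to an interval of length $(U_0-L_0)/N^k$. Under (2), every procedure using $k$ $K$-programs leaves an interval of this length undecided, even with full reports.*

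PROOF: The first assertion follows from Lemma 1.

For the second, reply to each program as follows. Apply Lemma 3, and choose a $\beta_s$-tame answer. Let $V'$ be spanned by $V$ and the intensity vectors of the answer, of which there are at most $4K$. By (c), the vectors of $V'$ that vanish on $Z$ form a subspace of dimension at most $4K$. As long as it contains a nonzero vector, retire at $\beta_s$ an activity in that vector's support, retaining the answer. Each retirement lowers the dimension. When the dimension is zero, replace $V$ by $V'$ and narrow the interval to $[\beta_s,\beta_{s+1}]$.

Number the commodities in the order in which their rows are written. Report the answer, with multipliers for the program over the written rows, and with zero multipliers for the unwritten rows. In reporting $Av$ and $Bv$, use the default row for every unwritten row.

By Lemma 2, all rows written later agree on $V$ with this default row. The reported products therefore remain correct. The reported pairs also remain in the cone, because they satisfy $\mu\ge0$. The reported multipliers continue to prove optimality or infeasibility. So every report remains valid.

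After $k$ replies, take any $\alpha$ in the final interval. Cap at $\alpha$, and fill the remaining rows with the default row, which is redundant by (b). Condition (2) provides enough rows and leaves an activity $j$ active. Every row of $B$ is semi-positive, and the last cap makes every column of $A$ semi-positive.

Since $(e_j,\alpha e_j)\in C$, we have $\alpha^*\ge\alpha$. If $(x,\gamma x)\in C$ with $\gamma>\alpha$, this pair is unmarked by (a). The cap then gives $\gamma x\le\alpha x$, so that $x=0$. Hence $\alpha^*=\alpha$. *Q.E.D.*

Since $N<3^K$ for $K\ge2$, one program with $K+1$ periods guarantees strictly less than $K$ programs with two periods. In this sense the horizon chosen in [2] is the most efficient one.

The models just constructed are reducible, and one may ask whether this accounts for the result. We therefore turn to positive $A$ and $B$, with $K=1$ and short reports. Positivity helps, but only by one further division. From now on put $\beta_s=L+s(U-L)/4$.

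A different kind of position is needed. It consists of an interval $[L,U]$, a cone $C$ defined by positive written rows, and a semi-positive $n$-vector $p$. Call a pair *safe at $\lambda$ for $p$* if $py<\lambda pz$. We require two conditions.

(a′) Some components of $p$ are zero, and $(e_j,Ue_j)\in C$ whenever $p_j=0$.

(b′) Every nonzero pair reported so far lies in $C$ and is safe at $L$ for $p$.

Initially $p=e_1$, and the only row is $ey\le U_0ez$.

Any such position leaves $[L,U]$ undecided. Given $\alpha$ in that interval, fill all the remaining rows with $(q,\alpha q)$, where $q=p+\delta e$ and $\delta>0$ is small. The reported pairs satisfy this row by (b′). The row forces $\alpha^*\le\alpha$, and (a′) gives $\alpha^*\ge\alpha$.

An *extension* of $p$ is a vector $q\ge p$ for which (b′) still holds. Its *order* is the number of components that are positive in $q$ and zero in $p$. For $L\le\lambda<\beta\le U$, let $W(q,\lambda,\beta)$ be the cone of pairs in $C$ that satisfy

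$$(8)\qquad qy\le\lambda qz,\qquad y_j\le\beta z_j+Mqz\quad\text{whenever }q_j=0.$$

We always take $M$ large enough for this cone to contain the reported pairs. Call a pair in it *pure* if $qz=0$. A pure pair vanishes on the support of $q$ and has $y\le\beta z$, so the set of pure pairs does not depend on $M$. Moreover:

(9) every nonzero pair in $W(q,\lambda,\beta)$ is safe at any given level above $\beta$ for some extension of $q$ of order at most one.

Indeed, $q$ itself serves unless the pair is pure. In that case $q+\delta e_j$ serves, where $z_j>0$ and $\delta$ is small.

The rows (8) are not positive. They become so if we add $\eta(U_0ez-ey)$, with $\eta>0$, to each right-hand side. Write $W_\eta$ for the resulting cone, which contains $W=W(q,\lambda,\beta)$.

Now let a 1-program be presented. If its objective can be increased without limit through the auxiliary variables alone, replace the objective by zero and append that direction to any nonempty answer. We may thus disregard this case. A *free direction* is the pair belonging to a recession direction of the feasible set over $C$ along which the objective does not fall.

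LEMMA 4: *Let $q$ be an extension of $p$ with some zero component, and let $\lambda<\lambda+\varepsilon<\beta$. Suppose the program is feasible over $W=W(q,\lambda,\beta)$, that $W$ contains no nonzero free direction, and that no nonzero pure pair is optimal over $W$. Then some reply leads to a position with vector $q$ and interval $[\lambda+\varepsilon,\beta]$.*

PROOF: Since $W$ contains no nonzero free direction, the value $F$ over $W$ is finite. Let $S$ be the polyhedron of pairs belonging to feasible solutions over $C$ with value at least $F$. The closed cone $\hat S$ generated by $S$ consists of the positive multiples of points of $S$ and the recession directions of $S$ [9, Theorem 19.7]. The latter are free directions.

So every nonzero pair in $\hat S\cap W$ is a multiple of an optimal pair. It has $qz>0$, and is therefore safe at $\lambda+\varepsilon$ for $q$. The same safety holds in $\hat S\cap W_\eta$ for small $\eta$, since otherwise a limit of unsafe unit vectors would lie in $\hat S\cap W$.

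Write the rows of $W_\eta$. The value over this cone is at least $F$, so there is an answer whose pairs lie in $\hat S$. This gives (b′). Condition (a′) holds because $(e_j,\beta e_j)\in W$ whenever $q_j=0$. *Q.E.D.*

THEOREM 2: *Let $K=1$, and let $A$ and $B$ be known to be positive. Then $k$ programs can confine $\alpha^*$ to an interval of length $(U_0-L_0)/4^k$. Under (2), and with short reports, every procedure leaves undecided an interval of length $\theta^k(U_0-L_0)$, for any $0<\theta<1/4$.*

PROOF: For the first assertion, maximize $t_3-t_1$ subject to (1) and

$$z=z'+z''+z''',\qquad ez'=t_1,\qquad ez''=t_2,\qquad t_1+t_2+t_3=1,$$

$$y\ge\beta_1z'+\beta_2z''+\beta_3z'''+t_3\beta_2e,$$

with all variables nonnegative. A feasible solution has $z\ne0$, for otherwise $t_3=1$ and $y>0$, contrary to (1). Hence the program is feasible if and only if $\alpha^*\ge\beta_1$.

If $t_3\ge t_1$, then $y-\beta_2z\ge\beta_2(t_3e-z')\ge0$. So the value is nonnegative if and only if $\alpha^*\ge\beta_2$; for the converse take $t_2=1$.

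The value 1 implies $\alpha^*\ge\beta_3$. If $\alpha^*>\beta_3$, a maximal balanced path $x$ has $(B-\beta_3A)x>0$ by positivity, and the value 1 is attained with $z'''$ a large multiple of $x$. The outcome therefore identifies one of the four quarters of $[L,U]$.

For the second assertion, let $\varepsilon>0$ be small. We show that some reply leaves an interval of length at least $(U-L)/4-2\varepsilon$. It will write at most $n$ rows and add at most three components to the support of $p$, so (2) suffices. If the program is infeasible over $C$, we report this and change nothing. Otherwise use the first of the following cases that applies.

(i) *Some free direction is safe at $\beta_3$ for an extension of order at most three.* Solve the program over $C$, and add a large multiple of that direction to each part of the answer. Adopt the extension and keep $[\beta_3,U]$.

In the remaining cases, (9) shows that none of the cones $W$ used below contains a nonzero free direction.

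(ii) *No feasible pair is safe at $\beta_1$ for an extension of order at most one.* Then no pair in the closed cone generated by the feasible pairs is safe in this sense. By (9), that cone meets $W=W(p,L,\beta_1-\varepsilon)$ only in zero. By compactness the same is true of $W_\eta$ for small $\eta$. Write the rows of $W_\eta$. No nonzero pair is then feasible, and we keep $[L,\beta_1-\varepsilon]$.

If (ii) fails, there is a feasible solution $w$ whose pair is safe at $\beta_1$ for an extension $q$ of order at most one. For large $M$, that pair lies in $W(q,\beta_1,\beta_2-\varepsilon)$.

(iii) *For some such $M$, no nonzero pure pair is optimal over this cone.* Lemma 4 keeps $[\beta_1+\varepsilon,\beta_2-\varepsilon]$.

(iv) *For every such $M$, some nonzero pure pair is optimal.* The value $F$ is then independent of $M$. Let $x$ be a nonzero pure optimal pair.

No feasible solution with a pure pair in $W(q,\beta_1,\beta_3-\varepsilon)$ has value above $F$. For moving it slightly towards $w$ would give a solution with value above $F$ whose pair lies in $W(q,\beta_1,\beta_2-\varepsilon)$ for large $M$.

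By (9), $x$ is safe at $\beta_2$ for an extension $q'$ of $q$ of order at most one. Take $W'=W(q',\beta_2,\beta_3-\varepsilon)$, with $M$ so large that $x$ satisfies all its inequalities (8) strictly.

If the value over $W'$ is $F$, then $x$ is optimal over $W'$. Since the added inequalities are slack at $x$, it is also optimal over $C$. Report it, adopt $q'$, and keep $[\beta_2,U]$.

If the value exceeds $F$, no pure pair of $W'$ is optimal, because these pairs are also pure in $W(q,\beta_1,\beta_3-\varepsilon)$. Lemma 4 then keeps $[\beta_2+\varepsilon,\beta_3-\varepsilon]$. *Q.E.D.*

The two constructions also show that the guarantee proved in [2] is the best possible for the programs used there.

THEOREM 3: *Assume (2) with $K=1$, and let $0<\theta<1/2$. A procedure using only programs $P_\alpha$, with any choices of $\alpha$ and $g$, leaves undecided an interval of length $\theta^k(U_0-L_0)$. This holds for general models with full reports, and for positive models with short reports.*

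PROOF: Let $\beta$ be the midpoint of the current interval, and let $\varepsilon>0$ be small. Consider first the general construction.

If $\alpha>\beta$, cap at $\beta$. A feasible pair has $(z,\alpha z)\in C$, so $z=0$ as in the proof of Theorem 1, and then $y=0$. We keep $[L,\beta]$.

If $\alpha\le\beta$, retire an activity $j$ at $\beta$, retaining the feasible pair $w=(e_j,\alpha e_j)/g_j$. For another active $i$, the pair $(e_i,Ue_i)/g_i$ is feasible with value $U$. Moving it slightly towards $w$ gives a marked pair with value above $U-\varepsilon$. Cap at $U-\varepsilon$, retaining this pair. The program is now bounded, and unmarked pairs have value at most $U-\varepsilon$. So every optimal pair is marked, and we keep $[\beta,U-\varepsilon]$. In both cases the report is completed as in Theorem 1.

In the positive construction the feasible set of $P_\alpha$ is bounded, so there are no nonzero free directions. If $\alpha>\beta$, only zero is feasible over $W(p,L,\beta)$, and Lemma 4 keeps $[L+\varepsilon,\beta]$.

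If $\alpha\le\beta$, choose $j$ with $p_j=0$. The pair $w$ above is safe at $\beta+\varepsilon$ for an extension $q=p+\delta e_j$. Form the same mixture as before, with $q_i=0$. For large $M$ it shows that no pure pair is optimal over $W(q,\beta+\varepsilon,U-\varepsilon)$. Lemma 4 keeps $[\beta+2\varepsilon,U-\varepsilon]$. *Q.E.D.*

It remains to set these results beside earlier work. Hamburger, Thompson, and Weil [6] and Bose and Bose [2] guarantee one halving per LP, as does the standard method for quasiconvex problems [3, Section 4.2.5]. Lemma 1 improves this guarantee. Linearization and Dinkelbach-type methods [1, 5, 8] converge superlinearly on a fixed problem under suitable hypotheses. There is no conflict with our lower bounds, in which the model depends on $k$.

The closest lower bounds known to us fix the kind of information obtained at each step. Sikorski [10] proves that bisection is optimal for finding a zero of a smooth function from linear information. Wang, Chen, and Xia [11] treat a single ratio whose parametric value function is concave with known bounds on its slopes. There the best worst-case error after $k$ subproblems is $\exp(-k\log k+O(k))$. Here the procedure designs its own subproblems, and the best error is nevertheless only geometric.

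The limits of the theorems should be noted. They count programs, not arithmetic operations. The models used in the lower bounds may have coefficients of very different magnitudes. Nothing is asserted about a method that reads the matrices directly or uses a bound on their encoding length, such as Ye's interior-point algorithm [12]. Nor do the bounds cover subproblems that insert further variables into the commodity constraints (1), as the matrix game of [6] does. For positive models we have not determined the best divisor with full reports or with $K>1$.

Finally, consider the interest factor $\rho$, the least number for which $u(B-\rho A)\le0$ has a semi-positive solution $u$. As noted in [2], $1/\rho$ is the expansion factor of the model whose input and output matrices are the transposes of $B$ and $A$ respectively. Transposition preserves our assumptions, including positivity. All three theorems therefore hold for $1/\rho$, with $m$ and $n$ interchanged and with pairs of price vectors satisfying $uA\ge u'B$ in place of (1).

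---

¹ We use the version of the model in Gale [4, pp. 310–316], as do the authors of [2].

² Constructing the instance in response to the queries is the resisting-oracle method of Nemirovsky and Yudin [7].

## REFERENCES

[1] Borde, J., and J.-P. Crouzeix: "Convergence of a Dinkelbach-Type Algorithm in Generalized Fractional Programming," *Zeitschrift für Operations Research*, 31 (1987), A31–A54.

[2] Bose, D. K., and S. Bose: "An Algorithm for Computing the von Neumann Balanced Growth Path," *Econometrica*, 40 (1972).

[3] Boyd, S., and L. Vandenberghe: *Convex Optimization*. Cambridge: Cambridge University Press, 2004.

[4] Gale, D.: *The Theory of Linear Economic Models*. New York: McGraw-Hill, 1960.

[5] Gugat, M.: "A Fast Algorithm for a Class of Generalized Fractional Programs," *Management Science*, 42 (1996), 1493–1499.

[6] Hamburger, M. J., G. L. Thompson, and R. L. Weil, Jr.: "Computation of Expansion Rates for the Generalized von Neumann Model of an Expanding Economy," *Econometrica*, 35 (1967), 542–547.

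[7] Nemirovsky, A. S., and D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*. Chichester: Wiley, 1983.

[8] Robinson, S. M.: "A Linearization Technique for Solving the Irreducible von Neumann Economic Model," in *Mathematical Models in Economics*, Ed. by J. Łoś and M. W. Łoś. Amsterdam: North-Holland, 1974.

[9] Rockafellar, R. T.: *Convex Analysis*. Princeton, N.J.: Princeton University Press, 1970.

[10] Sikorski, K.: "Bisection Is Optimal," *Numerische Mathematik*, 40 (1982), 111–117.

[11] Wang, J., H. Chen, and Y. Xia: "Minimax-Optimal Root Finding for Monotone Concave Functions," arXiv:2612.46638.

[12] Ye, Y.: "On the von Neumann Economic Growth Problem," *Mathematics of Operations Research*, 20 (1995), 617–633.
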